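# Instance-Optimal Spatial Classification using Multi-Arm Bandits with Parallel Sensing and Labeling Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lin, Nayak, Di Cairano and Vinod bound the number of epochs that a robot team needs to classify $n$ cells against a threshold, with tolerance $\epsilon$ and error probability $\delta$, when each epoch visits $D$ cells. In their bound, every cell pays a factor $\log n$ and an iterated logarithm. We replace that bound by an explicit quantity $P^*$. We prove that $P^*$ is the optimal number of epochs, up to constant factors, in every environment whose means and tolerance band are bounded away from $0$ and $1$. This holds for all $D$, all batch sizes and all $\delta\le0.1$. We also give a planner that needs no knowledge of the means. If no mean lies inside the tolerance band, it attains $P^*$ up to constants and one additive iterated-logarithmic term, which is unavoidable in general. Otherwise it attains $P^*$ up to a factor $O(1+\log\log n/\log(1/\delta))$. The improvement over the earlier bound can be a factor of order $\log n$.

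## I. Introduction

In spatial classification, mobile sensors collect noisy binary measurements to decide which cells of an environment are interesting. Lin et al. [1] combine a bandit-based high-level planner, which selects the cells to visit, with a low-level planner that routes energy-limited robots. Their main guarantee [1, Prop. 2] bounds the number of epochs using the confidence intervals of [2] and a union bound over all cells. We ask how many epochs are actually necessary in a given environment.

The high-level problem is a thresholding bandit [3] with a tolerance and with several arms sampled at once. For sequential sampling, the optimal cost as $\delta\to0$ is known even when several answers are correct [4]. That limit hides the price of having many cells. For $k$ interesting arms and a common gap, the factor $\log n$ can essentially be replaced by $\log k$ [5]–[7]. Jamieson and Jain [6] achieve this, up to iterated logarithms, without knowing $k$ or the gap.

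The closest instance-wise results concern best-arm problems. Chen, Li and Qiao [8] determine the cost of top-$k$ selection within doubly logarithmic factors, using terms that couple the arms on the two sides of the boundary; see also [9]. For a single best arm, Aronow, Kallus and Lopatto [10] recently proved the gap-entropy conjecture of Chen and Li [11]; see also [12]. These results treat one sample at a time and a unique correct answer of known size.

This paper makes three contributions:

1. An explicit bound on the number of epochs, with a planner that retains the anytime guarantee of [1].
2. A matching lower bound for each environment, valid even for planners that know the means up to their locations.
3. A description of what the tolerance and the parallel visits cost. In particular, the orders of the gaps used in [1] do not determine the optimal number of epochs.

To our knowledge, no constant-factor characterization was known for this problem, even for $D=1$.

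*Notation:* We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Constants are universal unless stated otherwise. The decreasing rearrangement of $(x_l)$ is $x_{(1)}\ge x_{(2)}\ge\cdots$. Logarithms are natural, an empty maximum is $0$, and an empty minimum is $\infty$.

## II. Problem statement

*Search environment and sensing:* There are $n$ candidate cells. Measurements at cell $l$ are Bernoulli with unknown mean $\mu_l$, and all measurements are independent.

*Search team:* In each epoch, a possibly randomized planner selects at most $D\le n$ distinct cells and receives $B$ measurements from each. As in the proof of [1, Prop. 2], data collected en route are disregarded.

*Labeling error criterion:* Fix $0<\theta-\epsilon<\theta+\epsilon<1$ and $\delta\in(0,0.1]$. Let $\mathcal S_x=\{l:\mu_l\ge x\}$. A keep set $\mathcal K$ is correct if
$$\mathcal S_{\theta+\epsilon}\subseteq\mathcal K\subseteq\mathcal S_{\theta-\epsilon}.\tag{1}$$
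A planner is *$\delta$-correct* if, for every $\mu\in[0,1]^n$, it terminates with an incorrect keep set with probability at most $\delta$. We call $(\theta-\epsilon,\theta+\epsilon)$ the *band*.

*Margins:* We denote the labels "keep" and "reject" by $s=+$ and $s=-$. Their *edges* are $\theta-\epsilon$ and $\theta+\epsilon$, respectively. Define
$$d_l^+=\mu_l-(\theta-\epsilon),\qquad d_l^-=(\theta+\epsilon)-\mu_l,\qquad g_l^s=(d_l^s)^{-2}\in(1,\infty].\tag{2}$$
Label $s$ is *forbidden* for $l$ if $d_l^s\le0$. If no cell receives a forbidden label, then (1) holds. Let $f_1^s\le f_2^s\le\cdots$ list $|d_l^s|$ over the cells for which $s$ is forbidden, with $f_j^s=\infty$ beyond the end of the list.

The gap used in [1] is $\Delta_l=|\mu_l-\theta|+\epsilon=\max_sd_l^s$. The bound of [1, Prop. 2] is
$$P^{\max}\asymp\frac1D\sum_lP_l+\max_lP_l,\qquad P_l\asymp\frac{\log(n/\delta)+\log\log(16/\Delta_l)}{B\Delta_l^2}.\tag{3}$$

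The following assumption is needed only for the lower bound.

**Assumption 1.** Both edges and all means lie in $[\kappa,1-\kappa]$ for some $\kappa>0$.

**Problem 1.** Determine, up to constant factors, the least integer $P^{\rm opt}(\mu)$ such that some $\delta$-correct planner terminates within $P^{\rm opt}(\mu)$ epochs with probability at least $1-\delta$ on every permutation of $\mu$.

**Problem 2.** Design a planner that approaches $P^{\rm opt}(\mu)$ without knowledge of $\mu$.

## III. Methodology

The planner labels cells by sequential tests. Alongside these tests, two *audits* examine random subsets of cells to certify that few forbidden cells lie near each edge. The tests use these certificates to relax the union bound. The planner has one parameter $\sigma\ge1$, with default value $\epsilon^{-2}$, which affects only its speed.

### A. Tests and sweeps: Learning the confidence allocation

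A *test* of level $\eta\le1/16$ examines one cell in stages $k=0,1,\ldots$. Stage $k$ uses $2^k$ fresh measurements. Substituting their mean for $\mu_l$ in (2) gives estimates $\hat d_k^s$, with confidence radius
$$U_k=\sqrt{2^{-k}\log\frac1{\eta w_k}}.\tag{4}$$
Tests do not share data, and each test saves its unused measurements for later stages. Stages $0,\ldots,k$ therefore need at most $\lceil2^{k+1}/B\rceil$ visits.

A *sweep* runs one test on each cell of a list, using $D$ slots. In each of its turns, it fills the free slots with the next tests in the list and makes one visit per occupied slot. The weights of a test are fixed when it starts:
$$w_k=\frac{q_k}2+\frac{\sum_j2^{k_j-|k-k_j|}}{6\sum_j2^{k_j}},\qquad q_k=\frac{(1+k)^{-2}+(1+|k-\lceil\log_2\sigma\rceil|)^{-2}}4.\tag{5}$$
Here $j$ ranges over the tests already finished in that sweep, and $k_j$ is the stage at which test $j$ finished. The second term is zero if there are none. Thus the error budget moves toward the stages where earlier tests spent their effort.

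We have $\sum_kw_k\le1$ and $w_{k+1}\ge w_k/4$. Since $\eta\le1/16$, it follows that $U_{k+1}^2\le\frac34U_k^2$.

### B. Audits: Certifying that few cells are near an edge

Let $M_i=16^i\lceil1/\delta\rceil$. There is a *group* $i$ for each $i\ge1$ with $M_i^2\le n$. Each cell independently joins at most one group, choosing group $i$ with probability $1/M_i$. Random subsets of geometrically varying sizes are also used in [13].

The audit for label $s$ runs a test of level $1/M_i$ on each member of group $i$. Each member has a *clearance* $c_l$, initially $0$. After stage $k$, set $c_l=\infty$ if $\hat d_k^s>U_k$. Otherwise set $c_l\leftarrow\max\{c_l,-\hat d_k^s-U_k\}$. Two processes advance these tests.

*Scouting* is a sweep through the groups in decreasing order of $i$. A test finishes scouting when $|\hat d_k^s|\ge3U_k$.

*Refinement* continues the scouted tests with unchanged weights. It has $D$ slots per turn, numbered $1,2,\ldots$ consecutively across turns. Group $i$ owns the slots whose numbers are odd multiples of $2^{i-1}$. Once all its members have been scouted, the group gives its slots in each turn to distinct members with the smallest clearances. Unused slots stay idle.

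Let $x_i^s$ be the current minimum clearance in group $i$, and define
$$\underline f_j^s=\max\{x_i^s:M_i^2\le j\},\qquad\psi^s(t)=\max_{1\le j\le n}\Big(\sqrt{\tfrac{\log j}t}-\underline f_j^s\Big).\tag{6}$$
The number $\underline f_j^s$ is a lower confidence bound for $f_j^s$.

### C. High-level planner: Assigning the labels

The *labeling sweep* runs a test of level $\delta/2$ on every cell, in any fixed order. A test finishes with label $s$ at the first stage satisfying
$$\hat d_k^s\ge U_k+\psi^s(2^k),\tag{7}$$
where $\psi^s$ is evaluated when the stage is completed. Ties between labels are broken arbitrarily.

> **Algorithm 1: Spatial classification with audits**
>
> **Input:** the cells, $\theta,\epsilon,\delta,D,B,\sigma$.
>
> 1. Draw the groups and set $\mathcal K=\mathcal R=\emptyset$.
> 2. Give successive epochs, in rotation, to five processes: the two scouting sweeps, the two refinements, and the labeling sweep.
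> 3. When a labeling test finishes, add its cell to $\mathcal K$ (label $+$) or $\mathcal R$ (label $-$).
> 4. Terminate when every cell is labeled.

## IV. Theoretical guarantees

**Proposition 1 (Anytime algorithm).** *Algorithm 1 terminates almost surely. With probability at least $1-\delta/10$, we have $\mathcal K\subseteq\mathcal S_{\theta-\epsilon}$ and $\mathcal R\cap\mathcal S_{\theta+\epsilon}=\emptyset$ at all epochs.*

The proof is in Appendix A.

To state the time bound, consider a finite family $x$ of numbers $x_l\ge1$. Let $X$ be their sum, and let $X_r$ be the sum of those in $[2^r,2^{r+1})$. Put
$$\Phi(x)=\sum_{r:X_r>0}X_r\log\frac{eX}{X_r}.\tag{8}$$
This is $X$ times one plus a gap entropy in the sense of [11].

A *plan* $\pi$ consists of a non-forbidden label $s_l$ for every cell and two integers $m_+,m_-\ge1/\delta$. Plans appear only in the analysis. Given a plan, write
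$$g_l=g_l^{s_l},\qquad\xi_l=\max_{j\ge1}\frac{\log j}{(d_l^{s_l}+f_j^{s_l})^2},\tag{9}$$
$$\begin{aligned}W_\pi&=\Phi\big((g_l)_l\big)+\sum_l\big(g_l\log m_{s_l}+\xi_l\big)+\sum_s\frac{\Phi\big((g^s_{(j)})_{j>m_s}\big)}{m_s},\\ L_\pi&=\max_l\,g_l\log m_{s_l}+\max_s\max_{j>m_s}\,g^s_{(j)}\log j,\end{aligned}\tag{10}$$
$$P_\pi=\frac nD+\frac{W_\pi}{BD}+\frac{L_\pi}B,\qquad P^*=\min_\pi P_\pi.\tag{11}$$
Let $\bar g_\pi$ be the largest of the numbers $g_l$ and $g^s_{(j)}$, $j>m_s$. We set $P_\pi=\infty$ if $\bar g_\pi=\infty$.

Here $W_\pi$ counts measurements that can be spread over the $D$ slots, while $L_\pi$ counts measurements that a single cell may need. The term $\xi_l$ is the analogue of the coupling terms in [8]. The integer $m_s$ expresses a trade-off. Leaving the $m_s$ cells nearest to an edge unresolved makes the audit cheaper, but every cell with label $s$ then pays a factor $\log m_s$.

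**Proposition 2 (Finite time guarantees).** *Let $\lambda(g)=g\log\big(2+\min\{\log g,|\log(g/\sigma)|\}\big)$. For every $\mu\in[0,1]^n$ and every plan $\pi$, with probability at least $1-\delta$, Algorithm 1 terminates with a correct keep set within*
$$C\big(P_\pi+\lambda(\bar g_\pi)/B\big)\tag{12}$$
*epochs, where $C$ is universal.*

**Proposition 3 (Matching lower bound).** *Let Assumption 1 hold. Suppose that a $\delta$-correct planner terminates within $P$ epochs with probability at least $1/2$ on a uniformly random permutation of $\mu$. Then $P\ge c_\kappa P^*$, where $c_\kappa>0$ depends only on $\kappa$.*

The proofs are in Appendices B and C. Algorithm 1 is $\delta$-correct for every $\sigma$. For an optimal plan, the choice $\sigma=\bar g_\pi$ gives $\lambda(\bar g_\pi)\le L_\pi$, and the same $\sigma$ serves all permutations of $\mu$. This solves Problem 1.

**Corollary 1.** *Under Assumption 1, $c_\kappa P^*\le P^{\rm opt}(\mu)\le CP^*$.*

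For Problem 2 we use the default $\sigma$. Let $h_l=\Delta_l^{-2}$ and $\Delta_{\min}=\min_l\Delta_l$. Divide the cells into two sides, $\mathcal S_\theta$ and its complement. Let $\Delta^l_1\le\Delta^l_2\le\cdots$ be the gaps on the side that does not contain $l$, and let $\bar\xi_l=\max_j\log j/(\Delta_l+\Delta_j^l)^2$. Define
$$\begin{aligned}\bar P&=\frac nD+\frac{\Phi(h)+\sum_l\big(h_l\log\frac1\delta+\bar\xi_l\big)}{BD}+\frac1B\max_jh_{(j)}\log\frac j\delta,\\ \Lambda&=\Delta_{\min}^{-2}\log\log\big(16\min\{1/\Delta_{\min},\,\Delta_{\min}/\epsilon\}\big).\end{aligned}\tag{13}$$

**Corollary 2.** *Let $\sigma=\epsilon^{-2}$. Each of the following bounds on the number of epochs of Algorithm 1 holds, together with (1), with probability at least $1-\delta$.*

*(a) For every $\mu$, the bound is $O(\bar P+\Lambda/B)$. Moreover, $\bar P+\Lambda/B\lesssim P^{\max}+n/D$.*

*(b) If no mean lies in the band, then $\bar P\asymp P^*$, so the bound is $O(P^*+\Lambda/B)$.*

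*(c) If some mean lies in the band, the bound is $O\big(P^*[1+\log\log(16n)/\log(1/\delta)]\big)$.*

The proof is in Appendix D. The term $n/D$ is absent from (3), but it is necessary because the cells must be visited. In case (c), the planner is within a constant factor of $P^*$ whenever $\delta\le1/\log(16n)$.

Algorithm 1 can be paired with the low-level planner of [1] without change. If that planner covers any $D$ cells in $K^{\max}$ sensing cycles of length $T_d$, multiplying our upper bounds by $K^{\max}T_d$ gives the corresponding improvement of [1, Cor. 1].

**Remark 1.** No single planner can omit $\Lambda$ from (b) in all environments, even for $n=1$. This is Farrell's phenomenon [14], and Appendix D includes a short proof for our setting.

## V. Performance analysis in two environments

*1) Few interesting cells:* Suppose that all gaps equal $\Delta\ge2\epsilon$ and that $k\le n/2$ cells are interesting. Evaluating (13) gives
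$$P^*\asymp\frac nD+\frac1{B\Delta^2}\Big(\frac nD\log\frac{k+1}\delta+\log\frac n\delta\Big).$$
For fixed $k,\delta,\Delta,B$ and $D\le n/\log n$, Algorithm 1 improves on (3) by a factor of order $\log n$. For $D=n$, the factor $\log n$ is necessary.

*2) Cells just inside the band:* Let $\delta=0.1$, $B=1$ and $0<\rho\le1/2$. Give half of the cells each of the means $\theta\pm(1-\rho)\epsilon$. Then
$$P^*\asymp\frac1{\epsilon^2}\min\Big\{\frac nD\log n,\ \ \frac nD\log\frac1\rho+\frac{\log n}{\rho^2}\Big\}.$$
For the upper bound, label the cells by their side and take $m_\pm=10n$ or $m_\pm=\lceil10/\rho^2\rceil$. For the lower bound, consider a label $s$ used by at least half of the cells. If $m_s\ge n/4$, then $W_\pi\gtrsim n\epsilon^{-2}\log n$. Otherwise $L_\pi\gtrsim(\rho\epsilon)^{-2}\log n$ and
$$W_\pi\gtrsim n\epsilon^{-2}(\log m_s+\rho^{-2}/m_s)\gtrsim n\epsilon^{-2}\log(1/\rho).$$

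All gaps here lie in $[1.5\epsilon,2\epsilon]$. Yet for $D=1$, the optimal cost ranges from $n\epsilon^{-2}$ to $n\epsilon^{-2}\log n$ as $\rho$ varies. Gap entropy and coupling terms, as in [8], [10], therefore cannot describe the problem with tolerance on their own.

## VI. Conclusion

We determined the optimal number of epochs for spatial classification up to constant factors, environment by environment. We also gave a planner that nearly attains it without prior knowledge. It remains open whether the factor in Corollary 2(c) can be removed when $\delta>1/\log(16n)$. Our constants are large, and we make no claim of a practical gain on small grids. The lower bound concerns epochs in the model of Section II and does not address travel time.

## Appendix

### A. Proof of Proposition 1

Draw an infinite stream of measurements for every test in advance, independently of the other streams and of the groups. Let $e_k=\hat d_k^s-d_l^s$. The weights of a test are fixed before its stream is observed. Conditionally on the groups and on these weights, Hoeffding's inequality gives
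$$\mathbb P\big[\pm e_k\ge U_k+\sqrt{2^{-k}\log j}\big]\le(\eta w_k/j)^2,\qquad j\ge1.\tag{14}$$
Call a test *accurate* if $|e_k|<U_k$ for all $k$. A test is inaccurate with probability at most $2\eta^2$.

Fix $s$ and a group $i$ with $f^s_{M_i^2}<\infty$. Consider the $M_i^2$ forbidden cells nearest to the edge. The probability that none joins group $i$ is at most $e^{-M_i}\le M_i^{-2}$. If the first one that joins has an accurate audit test, or its test never starts, its clearance never exceeds $|d_l^s|$. Hence $x_i^s\le f^s_{M_i^2}$ at all times, except with probability $3M_i^{-2}$. Summing over $i$ and $s$, we have $\underline f_j^s\le f_j^s$ for all $j$, $s$ and all times, except with probability $6\delta^2/255$.

On this event, suppose that the $j$-th nearest forbidden cell receives label $s$ at stage $k$. Then (6) and (7) imply $e_k\ge U_k+\sqrt{2^{-k}\log j}$. By (14), the probability of such a deviation for some $s,j,k$ is at most $2\sum_j\delta^2/(4j^2)$. The total failure probability is below $\delta^2\le\delta/10$.

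Finally, $\psi^s(2^k)\le\sqrt{2^{-k}\log n}$, $U_k\to0$, and $e_k\to0$ almost surely. Since $\max_sd_l^s>0$, every labeling test finishes almost surely. ∎

### B. Proof of Proposition 2

Write $r(x)=\lfloor\log_2x\rfloor$. By Gibbs' inequality,
$$\Phi(x)=\min\Big\{\sum_lx_l\log(e/p_{r(x_l)}):\ p\ge0,\ \sum_rp_r\le1\Big\}.\tag{15}$$
This has two consequences.

- *Subadditivity.* The value of $\Phi$ on the union of two families is at most a constant times the sum of their values. To see this, average the two minimizers.
- *Monotonicity.* If the entries $x_l$ are matched to distinct entries $x_l'$ of $x'$ with $x_l\le9x_l'$, then $\Phi(x)\lesssim\Phi(x')$. To see this, replace the minimizer $p$ for $x'$ by $\tilde p_r=\frac13\sum_i2^{-|r-i|}p_i$, and use $x_l|r(x_l)-r(x_l')|\lesssim x_l'$.

The definitions of $q$ and $\lambda$ also give
$$g\log(2/q_{r(g)})\lesssim\lambda(g),\qquad\lambda(g)\lesssim\sqrt{g/g'}\,\lambda(g')\quad(1\le g\le9g').\tag{16}$$
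The second inequality holds because the minimum in the definition of $\lambda$ is $1$-Lipschitz in $\log g$.

*Claim 1 (Cost of a sweep).* Let $S$ be an initial segment of the list of a sweep, and let test $l$ have level $\eta_l$. Fix a realization. Suppose that each $l\in S$ has finite numbers $g_l\ge1$ and $\tau_l\ge g_l\log(1/\eta_l)$ such that the sweep does not continue test $l$ beyond any stage with
$$2^k\ge\tau_l\quad\text{and}\quad U_k\le1/(8\sqrt{g_l}).$$
Let $\hat g=\max_Sg_l$. Then the number of visits made by these tests satisfies
$$V\lesssim|S|+\frac{\Phi((g_l)_{l\in S})+\sum_S\tau_l+D\lambda(\hat g)}B.$$
They all finish within $V/D+O\big(1+(\max_S\tau_l+\lambda(\hat g))/B\big)$ turns.

*Proof of Claim 1:* Call $r=r(g_l)$ the *scale* of test $l$. Since $w_k\ge4^{r-k}w_r$ for $k\ge r$, the condition on $U_k$ holds once $2^k\ge Cg_l\log(1/(\eta_lw_r))$. Thus the first stage $k$ meeting both conditions satisfies
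$$2^k\lesssim\tau_l+2^r\log(1/w_r)\lesssim\tau_l+\lambda(g_l),\tag{17}$$
and so does the final stage $k_l$.

Let $Y=\sum_S2^{k_l}<\infty$, and define $X$ and $X_r$ as in (8) for $(g_l)_{l\in S}$. Call a test *long* if $k_l\ge r(g_l)$. The other tests contribute at most $X$ to $Y$. By (16) and (17), the first $D$ long tests of each scale together contribute $O(\sum_S\tau_l+D\lambda(\hat g))$.

When the $(D+i)$-th long test of scale $r$ starts, at least $i$ earlier ones have finished. Each contributes $2^r$ to the numerator in (5) at $k=r$. All finished tests belong to $S$, so this test has $w_r\ge i2^r/(6Y)$.

Suppose that $i$ ranges over $1,\ldots,n_r$, so that $n_r2^r\le X_r$. Using $n_r!\ge(n_r/e)^{n_r}$ and $\log u\le u$, we obtain, for every $\alpha\in(0,1)$,
$$\sum_{i=1}^{n_r}2^r\log\frac{6Y}{i2^r}\le n_r2^r\log\frac{6eY}{n_r2^r}\le X_r\log\frac X{\alpha X_r}+6e\alpha Y\frac{X_r}X.$$
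Summing the first inequality of (17) now gives
$$Y\le C\Big(\sum_S\tau_l+D\lambda(\hat g)+\Phi((g_l)_{l\in S})+X\log\tfrac1\alpha+\alpha Y\Big).$$
Choose $\alpha=1/(2C)$ and absorb the last term. The bound on $V$ follows from $V\le|S|+2Y/B$.

Until the last test of $S$ starts, all $D$ slots serve $S$. This takes at most $V/D$ turns, and (17) bounds the remaining time. This last step is the usual list-scheduling argument. □

We next control the noise. For a test and a margin $d\ne0$ of its cell, let
$$Z=1+\sup\big(\{0\}\cup\{2^kd^2:|e_k|>|d|/8\}\big).$$
Then $|e_k|\le|d|/8$ whenever $2^k\ge Zd^{-2}$. Hoeffding's inequality gives $\mathbb P[Z>1+z]\lesssim e^{-z/32}$ for $z\ge1$, so $\mathbb Ee^{Z/64}\lesssim1$.

Consider a fixed family of tests, with positive coefficients $a_l$ and positive integers $j_l$, each integer used at most twice. With probability at least $1-\delta/20$,
$$\sum_la_lZ_l\lesssim\log(1/\delta)\sum_la_l,\qquad Z_l\lesssim\log(j_l/\delta)\ \text{ for all }l.\tag{18}$$
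The first bound follows from Jensen's and Markov's inequalities, applied to the exponential of the weighted average. The second is a union bound.

Now fix a plan with $P_\pi<\infty$, and let $T=P_\pi+\lambda(\bar g_\pi)/B\ge1$.

*Claim 2 (The audits become sharp).* There is a deterministic $P_1\lesssim T$ such that, for each $s$, the following holds with probability at least $1-\delta/5$. After epoch $P_1$, every cell with $s_l=s$ satisfies
$$\psi^s(t)\le d_l^s/2\quad\text{for all }t\ge C(g_l\log m_s+\xi_l).$$

*Proof of Claim 2:* We let the audit run indefinitely and drop the index $s$. In this proof, $g_l$ therefore means $g_l^s$. Let $M_{i_0}$ be the first $M_i$ that is at least $m^6$, so $M_{i_0}\le16m^6$. Let $S$ be the union of the groups $i\ge i_0$, which is an initial segment of the scouting list. Write $i(l)$ for the group of $l$.

*The groups.* Rank all cells by increasing $|d_l|$, and separately rank the forbidden cells in the same way. A cell of rank $j$ joins a group with $M_i\ge(j/\delta)^3$ with probability at most $\frac{16}{15}(\delta/j)^3$. Except with probability $\delta/20$, this happens for no cell in either ranking. Since $\delta\ge1/m$, each applicable rank $j$ of each $l\in S$ then satisfies
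$$j>\delta M_{i(l)}^{1/3}\ge M_{i(l)}^{1/6}\ge m.\tag{19}$$

Let $\mathcal A$ be the set of cells whose overall rank exceeds $m$, and let $p$ attain (15) for $(g_l)_{l\in\mathcal A}$. Then
$$\mathbb E\sum_{l\in S\cap\mathcal A}g_l\Big(\log\frac e{p_{r(g_l)}}+\log M_{i(l)}\Big)\le\Phi((g_l)_{l\in\mathcal A})\sum_{i\ge i_0}\frac{1+\log M_i}{M_i}\lesssim\delta W_\pi,$$
because the last sum is $O(m^{-2})$. By (19), $S\subseteq\mathcal A$. Markov's inequality thus gives, except with a further probability $\delta/20$,
$$\Phi((g_l)_{l\in S})+\sum_Sg_l\log M_{i(l)}\lesssim W_\pi.\tag{20}$$
From now on we condition on groups satisfying (19) and (20).

*Scouting.* Call a cell *settled* if its clearance is infinite, or if it is forbidden and its clearance is at least $|d_l|/2$. A stage with $|e_k|\le|d_l|/8$ and $U_k\le|d_l|/8$ meets the stopping rule for scouting and settles the cell. Claim 1 therefore applies with $\tau_l=g_l(Z_l+\log M_{i(l)})$.

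By (18)–(20), except with probability $\delta/20$, we have $\sum_S\tau_l\lesssim W_\pi$ and $\max_S\tau_l\lesssim L_\pi$. Then $S$ is scouted within $O(T)$ turns. Since $\mathbb EZ_l\lesssim1$, Claim 1 also shows that the expected number of scouting visits to $S$ is $O(DT)$.

*Refinement.* Let $v_l$ be the number of refinement visits needed to settle $l\in S$. On the event just described, (17) gives $\max_Sv_l\lesssim T$.

An accurate test has $v_l=0$. Indeed, if it finishes scouting with $\hat d_k\ge3U_k$, its clearance is infinite. If it finishes with $\hat d_k\le-3U_k$, then $d_l<0$ and $|d_l|\le|\hat d_k|+U_k\le2(|\hat d_k|-U_k)$.

Let $k^*$ be the first stage with $U_k\le|d_l|/8$, and note that $2^{k^*}\ge g_l$. Every test has $v_l\le1+4Z_l2^{k^*}/B$. Inaccuracy has probability at most $2M_{i(l)}^{-2}$, so the Cauchy–Schwarz inequality gives
$$\mathbb E[v_l\mid w]\lesssim(1+2^{k^*}/B)/M_{i(l)}.$$

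An accurate test finishes scouting at a stage $k_l$ with $U_{k_l}\le|d_l|/2$. Hence $k^*\le k_l+10$, because $(3/4)^{10}<1/16$. Accuracy has probability at least $1/2$. So $1+2^{k^*}/B$ is at most a constant times the expected number of scouting visits to $l$, given $w$.

Since $2^i/M_i\le\delta$, we conclude that $\mathbb E\sum_S2^{i(l)}v_l\lesssim\delta DT$. Except with probability $\delta/20$, therefore, $2^iV_i\lesssim DT$ for all groups $i\ge i_0$, where $V_i$ is the sum of $v_l$ over group $i$.

Put $j_i=\lceil M_i^{1/6}\rceil$. Call a member of group $i$ *deficient* if its clearance is below $f_{j_i}/2$. By (19), settled cells are not deficient. Deficient members have priority for the slots, and clearances never decrease. After the group has been scouted, there are two cases.

- If $2^i>D$, the group owns at most one slot per turn, and one in every $2^i$ consecutive slots. No deficient member remains after $\lceil2^iV_i/D\rceil$ turns.
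- If $2^i\le D$, the group owns at least $D/2^{i+1}$ slots per turn. While deficient members remain, each turn either gives them all these slots or visits all of them. There are at most $2^{i+1}V_i/D$ turns of the first kind and $\max_Sv_l$ of the second.

Thus $x_i\ge f_{j_i}/2$ for all groups $i\ge i_0$ after $O(T)$ epochs.

*The bound on $\psi$.* Consider the term with index $j$ in (6). If $j<M_{i_0}^2$, then $\log j\lesssim\log m$, and the term is at most $d_l/2$ for $t\ge Cg_l\log m$.

Otherwise take the largest $i$ with $M_i^2\le j$. Then $j<256M_i^2\le M_i^3\le j_i^{18}$ and $\underline f_j\ge f_{j_i}/2$. For $t\ge72\xi_l$, (9) gives $\sqrt{\log j/t}\le(d_l+f_{j_i})/2$. The term is again at most $d_l/2$. □

It remains to analyze the labeling sweep. Let $b_l$ be the number of measurements that labeling test $l$ receives by epoch $P_1$. Then $\sum_lb_l\le BDP_1$ and $b_l\le BP_1$. Define $Z_l$ for this test and the margin $d_l^{s_l}$, and put
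$$\tau_l=b_l+C(g_l\log m_{s_l}+\xi_l)+g_lZ_l.$$
A stage with $2^k\ge\tau_l$ is completed after epoch $P_1$. If also $U_k\le d_l^{s_l}/8$, Claim 2 gives
$$\hat d_k^{s_l}\ge\tfrac78d_l^{s_l}\ge U_k+\psi^{s_l}(2^k),$$
so the test finishes. Hence Claim 1 applies.

Use (18) with $j_l$ equal to the overall rank of $l$ for label $s_l$. It gives $\sum_lg_lZ_l\lesssim W_\pi$ and $g_lZ_l\lesssim g_l\log\max\{j_l,m_{s_l}\}\le L_\pi$. Also,
$$\xi_l\le\max_{j\le n}\min\{g_l,g_{(j)}^{s_l}\}\log j\le L_\pi.$$
Therefore $\sum_l\tau_l\lesssim BDT$ and $\max_l\tau_l\lesssim BT$. By Claim 1, labeling ends within $O(T)$ epochs. Including Proposition 1, the failure probability is at most $2\delta/5+\delta/20+\delta/10<\delta$. ∎

### C. Proof of Proposition 3

In this appendix, constants may depend on $\kappa$. Stop the planner after $P$ epochs, assigning no labels if it has not terminated. For $\nu\in[\kappa,1-\kappa]^n$, let $\mathbb P_\nu$ be the law of the run when cells with means $\nu_l$ are placed at uniformly random positions. The planner sees only positions.

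Let $N_l$ be the number of measurements of cell $l$. Then $N_l\le BP$ and $\sum_lN_l\le BDP$. An event of the run that is contained in $\{N_l\le t\}$ depends on the stream of $l$ only through its first $\lfloor t\rfloor$ entries.

Under every $\mathbb P_\nu$, a forbidden label is assigned with probability at most $\delta$. For means exactly equal to $\theta-\epsilon$, this follows by lowering them slightly, since probabilities for the stopped run are continuous in $\nu$.

Let $Q_x^t$ be the law of $t$ Bernoulli measurements with mean $x$, and let $K=1/(\kappa(1-\kappa))$. For $x\in[0,1]$ and $y\in[\kappa,1-\kappa]$,
$$\mathrm{KL}(Q_x^t\|Q_y^t)\le Kt(x-y)^2,\qquad1+\chi^2(Q_x^t\|Q_y^t)\le e^{Kt(x-y)^2}.\tag{21}$$

The next claim says that a lightly sampled cell cannot be singled out from many similar cells. Its proof uses the mixture decomposition of [15]. Related bounds for best-arm problems appear in [8], [9].

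*Claim 3.* Let $J$ be a nonempty set of cells with $l\notin J$ and $|\nu_j-\nu_l|\le d$ for all $j\in J$. Let $F$ be a set of cells whose positions are determined by the planner's observations and randomness, with $N_j\le t$ for all $j\in F$. For $\beta\in(0,1/2]$ and every integer $M\ge1$,
$$\mathbb P_\nu[l\in F,\ |F\cap J|<M]\le\beta+\frac{M\Gamma}{|J|},\qquad\Gamma=2(2/\beta)^Ke^{2Ktd^2}.$$

*Proof of Claim 3:* We may take $t$ to be an integer. Let $A$ be the set of binary strings of length $t$ whose mean is within $\sqrt{\log(2/\beta)/(2t)}$ of $\nu_l$. For $t=0$, let $A$ contain the empty string. By Hoeffding's inequality, $Q_{\nu_l}^t(A)\ge1-\beta$. For $\omega\in A$ with mean $u$,
$$\log\frac{Q_{\nu_l}^t(\omega)}{Q_{\nu_j}^t(\omega)}\le\mathrm{KL}(Q_u^t\|Q_{\nu_j}^t)\le Kt(u-\nu_j)^2\le\log\frac\Gamma2.$$
Hence $Q_{\nu_j}^t\ge Q^*/\Gamma$, where $Q^*=Q_{\nu_l}^t(\cdot\mid A)$.

We can therefore generate the data as follows. Mark each $j\in J$ independently with probability $1/\Gamma$. Draw its first $t$ measurements from $Q^*$ if it is marked, and from the residual law otherwise. Mark $l$ if its first $t$ measurements lie in $A$.

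Condition on the marked set $\mathcal Q$, and suppose that $l\in\mathcal Q$. Condition also on the planner's randomness, on the positions and streams of the unmarked cells, and on the first $t$ measurements at every remaining position. The marked cells are still uniformly arranged among these remaining positions.

Reveal the identity and the stream at such a position when its measurement count is about to exceed $t$. Throughout the run, the set $\mathcal U$ of unrevealed marked cells is uniformly arranged among the unrevealed positions. Each revelation thus hits an unrevealed $l$ with probability $1/|\mathcal U|$. It follows that $\mathbf 1[l\in\mathcal U]/|\mathcal U|$, taken as $0$ once $l$ is revealed, is a supermartingale starting at $1/|\mathcal Q|$.

At the end, $F\cap\mathcal Q\subseteq\mathcal U$, and the event in the claim implies $|F\cap\mathcal Q|\le M$. Given everything revealed, its probability is at most $M\mathbf 1[l\in\mathcal U]/|\mathcal U|$. Given $\mathcal Q$, its probability is therefore at most $M/|\mathcal Q|$. Finally, $|\mathcal Q|-1$ is binomial with parameters $|J|$ and $1/\Gamma$, so $\mathbb E[1/|\mathcal Q|\mid l\in\mathcal Q]\le\Gamma/|J|$. □

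The next claim yields the entropy terms. Counting scales through windows for the sample size follows the approach in [10]. Claim 3 lets us use windows of small probability, which the audit term requires.

*Claim 4.* Fix $s$ and $\beta\in(0,1/4]$. Suppose that $\mathbb P_\mu[\beta g_j^s<N_j\le t_j]\ge\beta$ for every $j$ in a set $J$. Then
$$\Phi((g_j^s)_{j\in J})\lesssim\sum_{j\in J}\big(t_j+g_j^s\log(1/\beta)\big).$$

*Proof of Claim 4:* Drop the index $s$, and let $z_j=t_j/g_j+\log(1/\beta)\ge1$. Fix $z\ge1$. Suppose that exactly $R$ scales $r(g_j)$ contain a cell of $J$ with $z_j\le z$. We show that $R\le e^{Cz}$.

Choose one such cell from each of these scales. Let $I$ consist of the $\lfloor R/2\rfloor$ chosen cells with the largest $g_j$, and let $I'$ contain the other chosen cells. For $l\in I'$ and $j\in I$, we have $|\mu_j-\mu_l|\le2g_l^{-1/2}$.

Let $F_l=\{j:\beta g_l<N_j\le t_l\}$. We apply Claim 3 to $l$, $I$ and $F_l$ with parameter $\beta/4$. Its constant is bounded, for all $l\in I'$, by a common value $\Gamma=e^{C'z}$. Put $M=\lfloor\beta|I|/(4\Gamma)\rfloor$.

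If $M=0$, then $R\le8\Gamma/\beta+1\le e^{Cz}$. Otherwise Claim 3 gives $\mathbb P_\mu[|F_l\cap I|\ge M]\ge\beta/2$, so
$$\mathbb E_\mu|F_l\cap I|\ge\frac{\beta^2|I|}{16\Gamma}.$$
A cell $j$ lies in $F_l$ only if $N_j/z\le g_l<N_j/\beta$. This holds for at most $\log_2(z/\beta)+2\lesssim z$ cells $l\in I'$. Summing over $l$ gives $|I'|\lesssim z\Gamma/\beta^2$, and again $R\le e^{Cz}$.

Now order the occupied scales by their smallest $z_j$. Every cell in the $i$-th scale has $z_j\gtrsim1+\log i$. Giving that scale the weight $1/(2i^2)$ in (15) yields $\Phi\lesssim\sum_Jg_jz_j$. □

We now construct a plan from the planner.

*Step 1: The labels.* For each cell $l$, choose a label $s_l$ that it receives with probability at least $1/4$. Put
$$t_l=\min\{BP,\,20\,\mathbb E_\mu N_l\},\qquad E_l=\{l\text{ receives }s_l,\ N_l\le t_l\}.$$
Then $\sum_lt_l\le20BDP$. Markov's inequality gives $\mathbb P_\mu[E_l]\ge1/5>\delta$, so $s_l$ is not forbidden.

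If $\mu_l$ is moved to the edge of $s_l$, then $E_l$ has probability at most $\delta$. Let $\beta_0=1/(400K)$. Pinsker's inequality and (21) give $\mathbb P_\mu[E_l,\ N_l\le\beta_0g_l]\le\delta+1/20\le3/20$. Therefore
$$\mathbb P_\mu[\beta_0g_l<N_l\le t_l]\ge1/20.\tag{22}$$
In particular, each cell is visited with probability at least $1/20$, so $n/D\le20P$.

The Cauchy–Schwarz inequality and (21) give $1/25\le\delta e^{Kt_l/g_l}$. Together with $t_l>\beta_0g_l$, this yields
$$t_l\gtrsim g_l\log(1/\delta).\tag{23}$$
Apply Claim 4, with (22) and $\beta=\beta_0$, to the cells of each label. Subadditivity then gives $\Phi((g_l)_l)\lesssim BDP$.

*Step 2: The coupling terms.* Suppose that $\mathbb P_\nu[E_l]\ge3/20$. Let $J$ be a nonempty set of cells, with means within $d$ of $\nu_l$, for which $s_l$ is forbidden under $\nu$. Let $F$ be the set of cells that receive $s_l$ and have at most $t_l$ measurements. Correctness gives $\mathbb P_\nu[l\in F,\ F\cap J=\emptyset]\ge1/20$. Claim 3 with $M=1$ and $\beta=1/40$ yields
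$$|J|\le C_1e^{2Kt_ld^2},\qquad C_1=80^{K+1}.\tag{24}$$
Take $\nu=\mu$, let $J$ be the $j$ nearest forbidden cells, and let $d=d_l^{s_l}+f_j^{s_l}$. Since $t_ld^2\gtrsim1$ by (23), we obtain $\log j\lesssim t_ld^2$. Hence $\xi_l\lesssim t_l$.

*Step 3: The integers $m_s$.* If no cell has $s_l=s$, take $m_s=\max\{n,\lceil1/\delta\rceil\}$. This label then contributes nothing to (10).

Otherwise let $o$ minimize $t_l/g_l$ among the cells with $s_l=s$, and let $y=t_o/g_o$. With $C_2$ a sufficiently large constant, put
$$M=\lfloor C_1e^{2Ky}\rfloor+1,\qquad m_s=\lceil C_2M^3/\delta\rceil.$$
By (23), $\log m_s\lesssim y$. Thus $g_l\log m_s\lesssim t_l\le BP$ whenever $s_l=s$. Moreover, (24) shows that
$$\mathbb P_\nu[E_o]<3/20\quad\text{if }\nu_o=\mu_o\text{ and at least }M\text{ means lie on the edge of }s.\tag{25}$$
The planner must therefore react when $M$ cells are moved to this edge. The last two steps bound the cost of doing so.

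*Step 4: The audit term in $W_\pi$.* Let $\beta=1/(1600KM)$. Call a cell $j\ne o$ *neglected* if $\mathbb P_\mu[N_j>\beta g_j^s]\le2\beta$. Every cell on the edge is neglected.

Suppose that $M$ cells are neglected, and obtain $\nu$ by moving them to the edge. Consider the event that $E_o$ occurs and each of these cells has $N_j\le\beta g_j^s$. Its $\mathbb P_\mu$-probability is at least $1/5-2M\beta\ge7/40$. The two laws of the data that determine it have KL divergence at most $KM\beta$. Pinsker's inequality gives $\mathbb P_\nu[E_o]\ge3/20$, contradicting (25).

So all but at most $M$ cells satisfy $\mathbb P_\mu[N_j>\beta g_j^s]>2\beta$. For these cells, Markov's inequality gives
$$g_j^s\le\frac{\mathbb E_\mu N_j}{2\beta^2},\qquad\mathbb P_\mu\big[\beta g_j^s<N_j\le\mathbb E_\mu N_j/\beta\big]\ge\beta.$$
Apply Claim 4 to them. Since $m_s\ge M$, monotonicity of $\Phi$ gives
$$\Phi\big((g^s_{(j)})_{j>m_s}\big)\lesssim BDP/\beta^3\lesssim m_sBDP.$$

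*Step 5: The audit term in $L_\pi$.* We use the standard second-moment argument for sparse mixtures. Let $m_s<j\le n$, and suppose that $KBP/g_{(j)}^s\le\frac16\log j$. Among the $j$ cells nearest to the edge, move each cell other than $o$ to the edge independently with probability $j^{-2/3}$.

Compare the resulting mixture with the original law of the first $BP$ measurements of all cells. By (21), their $\chi^2$ divergence is at most
$$\big(1+j^{-4/3}j^{1/6}\big)^j-1\le\exp(j^{-1/6})-1.$$
For large $C_2$, their total variation distance is at most $1/40$. So $E_o$ has probability at least $7/40$ under the mixture.

The number of moved cells is binomial with mean at least $C_2^{1/3}M/2$. By Chebyshev's inequality, it is at least $M$ with probability at least $39/40$ when $C_2$ is large. By (25), $E_o$ then has probability less than $3/20+1/40=7/40$ under the mixture. This is a contradiction, so $g_{(j)}^s\log j<6KBP$.

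Steps 1–5 give a plan with $n/D\lesssim P$, $W_\pi\lesssim BDP$ and $L_\pi\lesssim BP$. Therefore $P^*\lesssim P$. ∎

### D. Proofs of Corollary 2 and Remark 1

*Part (a).* Label the cells of $\mathcal S_\theta$ by $+$ and the others by $-$, so that $g_l=h_l$. Let $u_s$ be the number of cells with $|d_j^s|<\epsilon$, and take $m_s=\lceil1/\delta\rceil+u_s$.

Fix $l$ with $s_l=s$. The $u_s$ cells lie on the other side and have gaps below $3\epsilon\le3\Delta_l$. Hence $h_l\log m_s\lesssim h_l\log(1/\delta)+\bar\xi_l$.

The $j$ nearest forbidden cells also lie on the other side, with gaps at most $f_j^s+2\epsilon$. So $\Delta_l+\Delta_j^l\le3(\Delta_l+f_j^s)$, and $\xi_l\le9\bar\xi_l$. In addition, $\bar\xi_l\le\max_jh_{(j)}\log j$.

Every cell satisfies $\Delta_l\le|d_l^s|+2\epsilon$. For $j>m_s$, the $j$-th smallest value of $|d_l^s|$ is at least $\epsilon$, which gives $g_{(j)}^s\le9h_{(j)}$. By monotonicity of $\Phi$, this plan has $P_\pi\lesssim\bar P$. By (16), $\lambda(\bar g_\pi)\lesssim\lambda(h_{(1)})\asymp\Lambda$. Proposition 2 gives the bound.

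The comparison with (3) follows from $\Phi(h)\le\log(en)\sum_lh_l$ and $\bar\xi_l\le h_l\log n$.

*Part (b).* If no mean lies in the band, every plan uses the labels of part (a). The forbidden cells for $s_l$ are exactly those on the other side. Thus $g_l=h_l$ and $\xi_l\ge\bar\xi_l$.

Among the $j$ cells with the largest $h_l$, at least $j'=\lceil j/2\rceil$ share a label $s$, so $g^s_{(j')}\ge h_{(j)}$. Use the first term of $L_\pi$ if $j'\le m_s$, and the second otherwise. This gives
$$L_\pi\ge h_{(j)}\log\max\{j',m_s\}\gtrsim h_{(j)}\log(j/\delta).$$
Hence $P_\pi\gtrsim\bar P$ for every plan. Part (a) gives the reverse inequality for $P^*$.

*Part (c).* Let $\pi$ be optimal. A cell in the band has $g_l\ge\sigma/4$, so $\bar g_\pi\ge\sigma/4$. Comparing $\pi$ with the plan of part (a), and using $h_l\le\sigma$, we get
$$\bar g_\pi\log(1/\delta)\le L_\pi\le W_\pi/D+L_\pi\lesssim n\sigma\log(n/\delta).$$
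Therefore $\bar g_\pi/\sigma\lesssim n\log(en)$, and
$$\lambda(\bar g_\pi)\lesssim\bar g_\pi\log\log(16n)\le L_\pi\frac{\log\log(16n)}{\log(1/\delta)}.$$
Proposition 2 completes the proof. ∎

*Remark 1.* Take $n=B=1$, $\theta=1/2$, $\delta=0.1$, $\kappa=1/4$ and $\epsilon$ small. Consider the means $\theta-\epsilon+2^{-r}$ for integers $r$ with $\epsilon^{1/2}\le2^{-r}\le\epsilon^{1/4}$. The number of such means is of order $\log(1/\epsilon)$. Each lies outside the band and has $P^*\asymp4^r$ and $\Lambda\asymp4^r\log\log(1/\epsilon)$.

Suppose that one $\delta$-correct planner terminates within $z4^r$ epochs with probability at least $0.9$ at each of them, where $z\ge1$. Let $N$ be its number of measurements. As in Step 1, it keeps the cell with $\beta_04^r<N\le z4^r$ with probability at least $0.8-0.15>1/2$.

By (21) and the Cauchy–Schwarz inequality, this event has probability at least $e^{-Kz}/4$ when the mean is $\theta-\epsilon$. Any value of $N$ lies in $O(z)$ of these windows. Summing over $r$ gives $\log(1/\epsilon)\lesssim ze^{Kz}$, so $z\gtrsim\log\log(1/\epsilon)$. ∎
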